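\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dr}{dr}

\begin{document}

\title{The Stochastic (Stratified) Average Gradient Method:\\ Exact Step-Size Threshold, Convergence Rate and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SSAG (Stochastic Stratified Average Gradient) stores one gradient for each of $C$ classes of data. When the class gradients are exact, it is SAG (Stochastic Average Gradient) on $C$ components. SSAG was introduced with the rate $(1-\frac{1}{8C\kappa})^k$, where $\kappa=L/\mu$. We show that this statement fails when classes are subsampled. We replace it by the faster rate $(1-\frac{1}{8(C+\kappa)})^k$ plus a within-class variance term of optimal order. We then go beyond the known theory of SAG itself. First, SAG converges linearly for every step size below $\frac{2C}{(2C-1)L}$, and for every $C\ge2$ this threshold is exact. Convergence was previously known below $\frac1{2L}$, and a linear rate up to $\frac1{16L}$. Second, the number of iterations per unit of $\ln(1/\varepsilon)$ drops from $\max\{16\kappa,8C\}$ to $\kappa+4C$. Third, non-uniform sampling replaces the largest smoothness constant by the average one, as Schmidt, Le Roux and Bach suggested. These results extend to SSAG, up to a variance term, with a batch size that does not depend on the data size. All proofs can be checked by hand.

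\medskip
\noindent\textbf{Key words}: Stochastic Average Gradient, Stratified Sampling, Step Size, Non-Uniform Sampling, Lyapunov Function
\end{abstract}

\section{Introduction}

On a large training set, a full gradient is expensive and a single-sample gradient is noisy. SAG \cite{roux,schmidt} keeps the last gradient computed for every sample and moves along the mean of this table. It converges linearly while evaluating one gradient per step, but its table grows with the data size $N$.

Chen, Chen, Chai, Bian and Li \cite{chen} proposed SSAG, whose table has one entry per class. Their main theorem asserts that the step size $h=\frac1{2CL}$ gives $\E\|W^k-W^*\|^2=\mathcal O((1-\frac{\mu}{8CL})^k)$ for every batch size. We call $T$ the \emph{time constant} of a rate $(1-1/T)^k$, so their time constant is $8C\kappa$.

With exact class gradients, more is known from the theory of SAG. The best linear rate we know of has $T=\max\{16\kappa,8C\}$ at $h=\frac1{16L}$, with a computer-aided proof \cite{schmidt}. The widest step range we know of is $h<\frac1{2L}$ \cite{morin}. Implementations, however, use $h=1/L$ and non-uniform sampling \cite{crf}. To our knowledge, neither choice has been justified for general smooth convex components.

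We analyse both choices. Each stored gradient is regarded as the slope of an affine lower bound on its class loss. The gaps between the losses and these bounds, added to the squared length of the search direction, form an energy whose expected change contains no bias term. Our contributions are the following.
\begin{itemize}
\item A linear rate is proved for arbitrary sampling probabilities (Theorem~\ref{th:1}). It gives $T=\kappa+4C$ for uniform sampling and $T=\bar L/\mu+4C$ for importance sampling, where $\bar L$ is the average smoothness constant.
\item The exact step-size threshold of SAG is found to be $\frac{2C}{(2C-1)L}$ (Theorem~\ref{th:2} and Proposition~\ref{pr}). For $\kappa\ge C$, its worst-case time constant is determined up to absolute factors for every $h\le1/L$ (Corollary~\ref{co:2}).
\item The main theorem of \cite{chen} is disproved, and a corrected form is proved in which the product $C\kappa$ becomes the sum $C+\kappa$ (Theorem~\ref{th:3}). The whole step range is recovered with batches of size independent of $N$ (Theorem~\ref{th:4}).
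\end{itemize}

Section~\ref{s:alg} describes the algorithm and Section~\ref{s:rel} reviews earlier work. Sections~\ref{s:gen} and~\ref{s:main} state the convergence theorems, and Section~\ref{s:ex} gives matching examples. Sections~\ref{s:dis} and~\ref{s:con} discuss the results and conclude. The main proofs are in the Appendix.

\section{SSAG algorithm}\label{s:alg}

The data fall into $C\ge2$ classes of sizes $N_1,\dots,N_C$. The problem is
\[
\min_{W\in\mathbb R^d}J(W)=\frac1C\sum_{c=1}^CJ_c(W),\qquad J_c=\frac1{N_c}\sum_{i=1}^{N_c}J_{c,i}.
\]
For classes of equal size, $J$ is the usual empirical risk. For unequal sizes it is the empirical risk once the losses of class $c$ are multiplied by $CN_c/N$.

Fix a step size $h>0$, probabilities $p_c>0$ with sum $1$, and batch sizes $1\le n_c\le N_c$. Start from a point $W^0$ and the table $G_c^0=0$. At iteration $k\ge0$, independently of the past, draw a class $j$ with probability $p_j$. Then draw a uniformly random set $I$ of $n_j$ distinct samples from that class and put
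\begin{equation}\label{eq:alg}
G_c^{k+1}=\begin{cases}\frac1{n_j}\sum_{i\in I}\nabla J_{j,i}(W^k),&c=j,\\ G_c^k,&c\ne j,\end{cases}
\qquad W^{k+1}=W^k-\frac hC\sum_{c=1}^CG_c^{k+1}.
\end{equation}
\emph{Uniform sampling}, $p_c=1/C$, gives the algorithm of \cite{chen}. \emph{Full batches}, $n_c=N_c$, give SAG applied to $J_1,\dots,J_C$. In particular, ordinary SAG is the case $C=N$.

\section{Related Work}\label{s:rel}

\subsection{SAG (Stochastic Average Gradient)}
Le Roux, Schmidt and Bach \cite{roux} obtained $T=8C\kappa$ at $h=\frac1{2CL}$. This is the argument adapted in \cite{chen}. They later obtained $T=\max\{16\kappa,8C\}$ \cite{schmidt}. Morin and Giselsson \cite{morin} proved convergence, with sublinear bounds, for convex problems and $h<\frac1{2L}$. Zhu, Heath and Mitra \cite{zhu} recently gave a short proof of a high-probability bound. Up to logarithms, it has $h$ of order $\frac1{CL}$ and $T$ of order $C\kappa$. Hu, Seiler and Rantzer \cite{hu} pointed out that SAG calls for inequalities linking consecutive iterates, and we use one such inequality.

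\subsection{SAGA and non-uniform sampling}
Non-uniform sampling for SAG is motivated in \cite[Section 4.8]{schmidt} by duplicating components, without a proof for the iteration \eqref{eq:alg}. The experiments of \cite{crf} mix uniform and Lipschitz sampling in equal parts, following \cite{needell}, but the analysis there concerns the unbiased method SAGA \cite{saga}. Importance sampling for SAGA is treated further in \cite{gower,qian}.

\subsection{MISO and primal-dual methods}
Keeping one lower model per component is the idea behind MISO \cite{mairal}. The gaps we use are Bregman distances between dual variables, as in Lan and Zhou \cite{lan}. We borrow this viewpoint. Those algorithms differ from \eqref{eq:alg}, and the accelerated method of \cite{lan} has the better order $C+\sqrt{C\kappa}$. Our subject is the iteration \eqref{eq:alg} itself.

\subsection{Stratified and cluster-based methods}
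Zhao and Zhang \cite{zhao} applied stratified sampling to mini-batch SGD. Methods of SAGA or MISO type that store noisy component gradients converge linearly up to a within-component variance term \cite{bietti,kulunchakov,yuan,tondji}. The form of Theorem~\ref{th:3} is therefore familiar. Its content is that such a bound holds for the biased direction of SSAG.

\section{General convergence result for arbitrary sampling}\label{s:gen}

We use two assumptions throughout.
\begin{itemize}
\item[A1)] Each $J_c$ is convex and bounded below, and $\nabla J_c$ is $L_c$-Lipschitz with $L_c\le L$.
\item[A2)] $J$ is $\mu$-strongly convex, with minimizer $W^*$ and minimum $J^*$.
\end{itemize}
Write $\kappa=L/\mu$, $\bar L=\frac1C\sum_cL_c$ and $\Gamma=\sum_cp_c\,(J_c(W^0)-\inf J_c)$. Boundedness below serves only to handle the zero initial table. If the table starts from exact class gradients, it can be dropped, and only the prefactors change.

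\begin{theorem}[Arbitrary sampling]\label{th:1}
Assume A1), A2) and full batches. If $\beta=\min_c(Cp_c-hL_c)>0$, then for all $k\ge0$
\[
\E J(W^k)-J^*\le\frac{2\Gamma}{\beta}\Big(1-\frac1{T_1}\Big)^k,\qquad T_1=\frac1{2h\mu}+\frac{2C}{\beta}.
\]
\end{theorem}

For uniform sampling we may take $L_c=L$, so that $\beta=1-hL$ and every $h<1/L$ is covered. The step $h=\frac1{2L}$, which needs no knowledge of $\mu$, gives $T_1=\kappa+4C$. This is smaller than $\max\{16\kappa,8C\}$ for all $\kappa$ and $C$. Minimizing over $h$ gives
\begin{equation}\label{eq:best}
T_1=\big(\sqrt{\kappa/2}+\sqrt{2C}\big)^2,
\end{equation}
which improves on \cite{schmidt} by a factor tending to $32$ as $\kappa/C\to\infty$.

For $h<1/\bar L$, the choice $p_c=(1+h(L_c-\bar L))/C$ gives $\beta=1-h\bar L$. The same time constants then hold with $\bar L$ in place of $L$. Note that $\bar L$ can be as small as $\frac1C\max_cL_c$. At $h=\frac1{2\bar L}$ these probabilities are the equal mixture used in \cite{crf}.

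\section{Convergence and Complexity Analysis of SSAG}\label{s:main}

\subsection{Convergence of SSAG}
Under uniform sampling, Theorem~\ref{th:1} stops just short of the step $1/L$. The true limit lies slightly beyond it, at
\[
h_*=\frac{2C}{(2C-1)L}.
\]

\begin{theorem}[The full step range]\label{th:2}
Assume A1), A2), full batches and uniform sampling. Let $0<h<h_*$ and $\zeta=\min\{1,\,2C-(2C-1)hL\}$. Then for all $k\ge0$
\[
\E\|W^k-W^*\|^2\le48\Big(\frac1\mu+2hC^2\Big)\Gamma\Big(1-\frac1{T_2}\Big)^k,\qquad T_2=\frac{24}{\zeta}\Big(\frac1{h\mu}+2C^2\Big).
\]
\end{theorem}

Proposition~\ref{pr}(a) shows that mean-square convergence can fail at every $h\ge h_*$. Setting $C=1$ in the formula for $h_*$ gives the classical threshold $2/L$ of gradient descent.

For subsampled classes we add one assumption.
\begin{itemize}
\item[A3)] Each $J_{c,i}$ is convex and has an $L$-Lipschitz gradient.
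\end{itemize}
Let $\sigma_c^2=\frac1{N_c-1}\sum_i\|\nabla J_{c,i}(W^*)-\nabla J_c(W^*)\|^2$, with $\sigma_c^2=0$ if $N_c=1$. The within-class and between-class variances are
\[
\sigma_w^2=\frac1C\sum_c\frac{1-n_c/N_c}{n_c}\,\sigma_c^2,\qquad \sigma_b^2=\frac1C\sum_c\|\nabla J_c(W^*)\|^2 .
\]

\begin{theorem}[Any batch size]\label{th:3}
Assume A1)--A3), uniform sampling and $h\le\frac1{4L}$. Put $\Gamma'=6\kappa\|W^0-W^*\|^2+5h\sigma_b^2/\mu$. Then for all $k\ge0$
\[
\E\|W^k-W^*\|^2\le\Gamma'\Big(1-\frac1{T_3}\Big)^k+\frac{288\,h\sigma_w^2}{\mu},\qquad T_3=\frac2{h\mu}+8C.
\]
\end{theorem}

This range contains the step $\frac1{2CL}$ of \cite{chen}, and $h=\frac1{4L}$ gives $T_3=8(\kappa+C)$. The between-class variance is forgotten at a linear rate. The within-class variance remains, and Proposition~\ref{pr}(c) shows that its term is sharp up to the constant.

\begin{theorem}[Large steps with bounded batches]\label{th:4}
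Assume A1)--A3). Let $(p_c)$ and $h$ be as in Theorem~\ref{th:1} or Theorem~\ref{th:2}, let $T$ be the corresponding time constant, and let $T'>T$. There are $n_0$ and $K$, depending only on $C,(p_c),(L_c),L,\mu,h$ and $T'$, with the following property. If $n_c\ge\min\{n_0,N_c\}$ for all $c$, then for all $k\ge0$
\[
\E\|W^k-W^*\|^2\le K\big[\Gamma\,(1-1/T')^k+\sigma_w^2\big].
\]
\end{theorem}

\subsection{Complexity of SSAG}
\begin{corollary}\label{co:1}
Assume A1) and A2).
\begin{itemize}
\item[(a)] With full batches, $p_c=\frac1{2C}(1+L_c/\bar L)$ and $h=\frac1{2\bar L}$, we have $\E J(W^k)-J^*\le\varepsilon$ once
\[k\ge(\bar L/\mu+4C)\ln(4\Gamma/\varepsilon).\]
\item[(b)] With A3), any batch sizes, uniform sampling and $h=\min\{\frac1{4L},\frac{\mu\varepsilon}{576\sigma_w^2}\}$, we have $\E\|W^k-W^*\|^2\le\varepsilon$ once
\[k\ge\Big(8\kappa+8C+\frac{1152\,\sigma_w^2}{\mu^2\varepsilon}\Big)\ln(2\Gamma'/\varepsilon).\]
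\end{itemize}
\end{corollary}
\begin{proof}
Use $(1-1/T)^k\le e^{-k/T}$. For (a), apply Theorem~\ref{th:1} with $\beta=\frac12$. For (b), each of the two terms in Theorem~\ref{th:3} is at most $\varepsilon/2$.
\end{proof}

\section{Worst-case examples}\label{s:ex}

Three quadratic problems on the real line show that the bounds are sharp. Write
\[\varrho=\limsup_{k\to\infty}\big(\E\|W^k-W^*\|^2\big)^{1/k}.\]

\begin{proposition}\label{pr}
Let $d=1$ and $W^0=1$, and use uniform sampling. In each case below $W^*=0$.
\begin{itemize}
\item[(a)] Let $J_{1,i}=\frac L2W^2$ and $J_{c,i}=0$ for $c\ge2$, so that A2) holds for every $\mu\le L/C$. If $h>h_*$, then $\varrho>1$. If $h=h_*$, then $\E(W^k)^2\not\to0$. If $h<h_*$, then $\varrho\ge1-8L(h_*-h)/C$.
\item[(b)] Let every $J_{c,i}=\frac\mu2W^2$. If $4Ch\mu\le1$, then $\varrho\ge1-\big(\frac1{2h\mu}-C\big)^{-1}$.
\item[(c)] In each class, let half of the losses be $\frac\mu2(W-1)^2$ and half $\frac\mu2(W+1)^2$. If $h\le\frac1{4\mu}$, then $\limsup_k\E(W^k)^2\ge h\sigma_w^2/(3\mu)$.
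\end{itemize}
\end{proposition}

In (c) we have $L=\mu$, and $\sigma_w^2>0$ as soon as one class is subsampled. Taking $h=\frac1{2CL}$ disproves Theorem~2 of \cite{chen}. The proof there treats the batch gradients at $W^*$ as fixed vectors, although the batch is redrawn at every visit.

Now fix $C,L,\mu$, full batches and uniform sampling. Let $T_{\rm wc}(h)$ be the least $T\le\infty$ such that $\varrho\le1-1/T$ for all problems satisfying A1) and A2) and all $W^0$. Put $T_{\rm wc}(h)=\infty$ if there is no such $T$.

\begin{corollary}\label{co:2}
If $\kappa\ge C$ and $0<h\le1/L$, then, up to absolute constant factors,
\[
T_{\rm wc}(h)\asymp\frac1{h\mu}+\frac{C}{1-hL+1/C}.
\]
Moreover, $\inf_{h>0}T_{\rm wc}(h)=(1+o(1))\,\kappa/2$ as $C\to\infty$ and $\kappa/C\to\infty$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{th:1} if $1-hL\ge1/C$, and from Theorem~\ref{th:2} otherwise. Since $Lh_*\le1+1/C$, Proposition~\ref{pr}(a) gives $T_{\rm wc}\ge\frac{C}{8(1-hL+1/C)}\ge\frac C{12}$. If $4Ch\mu>1$, this exceeds $\frac1{48h\mu}$. If not, part (b) gives $T_{\rm wc}\ge\frac1{4h\mu}$.

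For the last claim, \eqref{eq:best} is the upper bound. Part (a) excludes $h\ge h_*$. For $h<h_*$ and $\kappa\ge6C$, part (b) gives $T_{\rm wc}\ge\frac\kappa2(1-\frac1{2C})-C$.
\end{proof}

\section{Further Discussion}\label{s:dis}

The table compares the guarantees for full batches.
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Result & Sampling & Step size & Time constant\\ \hline
\cite{roux,chen} & uniform & $1/(2CL)$ & $8C\kappa$\\
\cite{schmidt} & uniform & $1/(16L)$ & $\max\{16\kappa,8C\}$\\
\cite{morin} & uniform & $h<1/(2L)$ & no linear rate given\\ \hline
Theorem~\ref{th:1} & uniform & $1/(2L)$ & $\kappa+4C$\\
Theorem~\ref{th:1} & importance & $1/(2\bar L)$ & $\bar L/\mu+4C$\\
Theorem~\ref{th:2} & uniform & $h<h_*$ (exact) & $T_2$\\ \hline
\end{tabular}
\end{center}

The customary step $1/L$ always converges, but it is close to the threshold. For $\kappa\ge C$ its worst-case time constant is of order $\kappa+C^2$, against $\kappa+C$ for the step $\frac1{2L}$.

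Two questions remain open here. For steps between $\frac1{4L}$ and $h_*$, Theorem~\ref{th:4} needs a sufficiently large batch, and we do not know whether one sample suffices. For non-uniform sampling, we do not determine the exact threshold.

\section{Conclusion}\label{s:con}

We have found the exact step-size threshold of SAG, its asymptotically best rate on ill-conditioned problems, and a linear rate under arbitrary sampling. For SSAG, the class number and the condition number enter the rate additively. Subsampling the classes costs an error of order $h\sigma_w^2/\mu$, which cannot be removed in general.

\section*{Appendix}

We use the following standard facts \cite[Section 2.1]{nesterov}.
\begin{itemize}
\item[(F1)] If $f\ge0$ has an $\ell$-Lipschitz gradient, then $\|\nabla f\|^2\le2\ell f$.
\item[(F2)] If $f$ is convex with an $\ell$-Lipschitz gradient, then $\|\nabla f(x)-\nabla f(0)\|^2\le\ell\ip{\nabla f(x)-\nabla f(0)}{x}$.
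\item[(F3)] If $f$ is differentiable and $\mu$-strongly convex with minimizer $\hat x$, then
\[\tfrac\mu2\|x-\hat x\|^2\le f(x)-f(\hat x)\le\tfrac1{2\mu}\|\nabla f(x)\|^2,\qquad \mu\|x-\hat x\|^2\le\ip{\nabla f(x)}{x-\hat x}.\]
\end{itemize}
Each iterate takes finitely many values, so all expectations at a fixed iteration are finite.

\subsection*{A\quad Proof of Theorem~\ref{th:1}}
\subsubsection*{A.1\quad Preliminary notations}
Put $x=W-W^*$, $\ell_c=L_c/C$ and
\[
F_c(x)=\tfrac1C\big[J_c(W^*+x)-J_c(W^*)-\ip{\nabla J_c(W^*)}{x}\big],\qquad y_c=\tfrac1C\big[G_c-\nabla J_c(W^*)\big].
\]
Each $F_c$ is convex and nonnegative, vanishes at $0$, and has an $\ell_c$-Lipschitz gradient. Their sum is $F(x)=J(W)-J^*$. Let
\[
s=\sum_cy_c,\qquad S=\|s\|^2,\qquad x^-=x+hs,\qquad u_c=\nabla F_c(x).
\]
A prime marks a value after one step. A full-batch step replaces $y_j$ by $u_j$ and sets $x'=x-hs'$. Hence $(x^-)'=x$.

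With full batches, each $y_c$ is the slope of an affine function $m_c\le F_c$. At the start we take
\[m_c(x)=\tfrac1C\big[\inf J_c-J_c(W^*)-\ip{\nabla J_c(W^*)}{x}\big].\]
When class $c$ is drawn, $m_c$ becomes the tangent of $F_c$ at $x$. A \emph{state} is any point $x$ together with any affine minorants $m_c\le F_c$. The one-step estimates in Appendices A and B hold for every state. Define
\[
B_c=F_c(x)-m_c(x),\qquad D_c=\|u_c-y_c\|^2,\qquad M=\sum_cm_c(x),
\]
\[
\Delta_c=F_c(x^-)-F_c(x)-h\ip{u_c}{s}\ge0 .
\]
We write $B,D,\Delta$ for the sums over $c$. A superscript ``$-$'' means evaluation at $x^-$ with the same table. For instance, $M^-=M+hS=F^--B^-$.

Apply (F1) to $F_c-m_c$, and to $F_c$ minus its tangent at $x$. This gives
\begin{equation}\label{eq:gap}
D_c\le2\ell_cB_c,\qquad D_c^-\le2\ell_cB_c^-,\qquad\|u_c-u_c^-\|^2\le2\ell_c\Delta_c .
\end{equation}
In one-step formulas $\E$ is conditional on the past, and $\dr X=\E X'-X$ denotes the drift of $X$.

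\subsubsection*{A.2\quad The energy lemma}
\begin{lemma}\label{le:1}
Let $\Phi=\sum_cp_cB_c^-+\frac h2S$. With full batches,
\begin{gather}
\dr\Phi=-\sum_cp_c\Big(p_cB_c+\Delta_c-\frac h2D_c\Big),\label{eq:phi}\\
\dr M=\sum_cp_cB_c-h\,\E S',\qquad\dr M^-=\sum_cp_cB_c-hS.\label{eq:M}
\end{gather}
\end{lemma}
\begin{proof}
The new gap $(B_c^-)'=F_c(x)-m_c'(x)$ is $0$ if class $c$ is drawn, and $B_c$ otherwise. Hence
\begin{equation}\label{eq:reset}
\E(B_c^-)'=(1-p_c)B_c .
\end{equation}
From the definitions and from $s'=s+u_j-y_j$,
\[
B_c^-=B_c+\Delta_c+h\ip{u_c-y_c}{s},\qquad \dr S=\sum_cp_c\big(2\ip{u_c-y_c}{s}+D_c\big).
\]
The inner products cancel in $\dr\Phi$, which leaves \eqref{eq:phi}. Next, \eqref{eq:reset} gives $\E(M^-)'=M+\sum_cp_cB_c$. Together with $M^-=M+hS$, this gives \eqref{eq:M}.
\end{proof}

\subsubsection*{A.3\quad The main proof}
Let $a=C/\beta$ and $A=\frac1{2h\mu}$, so that $T_1=A+2a$. We have $a(p_c-h\ell_c)\ge1$ for all $c$. In particular $ap_c\ge1$ and $a\ge2$. Take
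\[V=M+2a\Phi .\]

\noindent\textbf{Step 1: Drift of the Lyapunov function.}
By \eqref{eq:gap} and \eqref{eq:phi},
\[\dr\Phi\le-\sum_cp_c(p_c-h\ell_c)B_c\le-\frac1a\sum_cp_cB_c.\]
With \eqref{eq:M} we get
\begin{equation}\label{eq:A1}
V-\E V'\ge\sum_cp_cB_c+h\,\E S'.
\end{equation}

\noindent\textbf{Step 2: Linear convergence of the Lyapunov function.}
Let $m=\sum_cm_c$, and let $\hat x$ minimize the nonnegative, $\mu$-strongly convex function $F-m$. Then $\nabla F(\hat x)=s$. By (F3), $m(\hat x)\le F(\hat x)\le S/(2\mu)$ and $\frac\mu2\|x^--\hat x\|^2\le B^-$. Therefore
\[
M^-=m(\hat x)+\ip{s}{x^--\hat x}\le\frac S{2\mu}+\sqrt{\frac{2SB^-}{\mu}}\le(A+a)hS+\frac AaB^- .
\]
Since $V=M^-+(a-1)hS+2a\sum_cp_cB_c^-$ and $1/a\le p_c$, every state satisfies
\[
V\le(T_1-1)hS+T_1\sum_cp_cB_c^- .
\]
Apply this to the next state. Using \eqref{eq:reset}, the inequality $T_1(1-p_c)\le T_1-1$, and then \eqref{eq:A1}, we obtain
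\[
\E V'\le(T_1-1)\Big(h\,\E S'+\sum_cp_cB_c\Big)\le(T_1-1)(V-\E V').
\]
Thus $\E V'\le(1-1/T_1)V$.

\medskip
\noindent\textbf{Step 3: Domination of the error.}
We have
\begin{equation}\label{eq:low1}
V=F^-+\sum_c(2ap_c-1)B_c^-+(a-1)hS\ \ge\ F^-+B^-+hS .
\end{equation}
At time $k+1$, $F^-=J(W^k)-J^*$. At time $0$, we have $s=0$, $M\le0$ and $\Phi=\Gamma/C$, so $V\le2\Gamma/\beta$. The theorem follows.\qed

\subsection*{B\quad Proof of Theorem~\ref{th:2}}
\subsubsection*{B.1\quad Preliminary notations}
For uniform sampling put
\[
p=\frac1C\le\frac12,\qquad q=1-p,\qquad\ell=\frac LC,\qquad t=h\ell,\qquad t_*=h_*\ell=\frac{p}{1-p/2}.
\]
For later use we allow any batch size here. Let $\hat u_c$ be the vector that replaces $y_c$ if class $c$ is drawn, so that $\E\hat u_c=u_c$. Define
\[
R=\ip{\nabla F(x)}{x},\qquad Y=\sum_c\|y_c\|^2,\qquad U=\sum_c\|u_c\|^2,\qquad\hat U=\sum_c\E\|\hat u_c\|^2,
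\]
\[
Q=\frac{\|x^-\|^2}{2h}-\frac{\ip{s}{x^-}}p,\qquad H=F^-+\frac h{2p}S,\qquad P=D^--U^-=Y-2\sum_c\ip{y_c}{u_c^-}.
\]
Convexity gives $F(x)\le R$, and (F2) gives $U\le\ell R$. Also, (F1) gives $U^-\le2\ell F^-$.

\subsubsection*{B.2\quad The drift lemma}
\begin{lemma}\label{le:2}
For uniform sampling and any batch sizes,
\[
\dr Y=p(\hat U-Y),\qquad\dr Q=-R+\frac h{t_*}S,\qquad\dr H=-\Delta-hS+\frac h2(D+\hat U-U).
\]
With full batches, $\hat U=U$ and $\dr P=-pD-2\sum_c\ip{y_c}{u_c-u_c^-}$.
\end{lemma}
\begin{proof}
The first identity is immediate. Since $\E s'=qs+p\nabla F(x)$ and $x^-=x+hs$,
\[
\E Q'=\frac{\|x\|^2}{2h}-\frac qp\ip sx-R,\qquad Q=\frac{\|x\|^2}{2h}-\frac qp\ip sx-\Big(\frac1p-\frac12\Big)hS .
\]
This gives the second identity, because $\frac1p-\frac12=\frac1{t_*}$. The third follows from
\[
\dr F^-=-\Delta-h\ip{\nabla F(x)}{s},\qquad\dr S=2p\ip{\nabla F(x)-s}{s}+p(D+\hat U-U).
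\]
With full batches, $\E P'=qD-U$, while $P=D-U+2\sum_c\ip{y_c}{u_c-u_c^-}$.
\end{proof}

\subsubsection*{B.3\quad The main proof}
If $hL<1$, replace $L$ by $1/h$. This preserves A1) and the value $\zeta=1$. So we may assume $p\le t<t_*$. Put
\[
\alpha=\frac{t_*-t}6=\frac{\zeta}{6C(2C-1)},\qquad\gamma=\frac{t_*^2}2+\alpha,\qquad b=\frac\gamma{t_*}+\frac\alpha p .
\]
From $t_*\le\frac43p\le\frac23$ and $t_*-p=\frac12pt_*$ we get
\[
\alpha\le\frac{p^2}9\le\frac1{36},\qquad\frac{p^2}2\le\gamma\le p^2,\qquad\frac t2\le b\le\frac59 .
\]
Define
\[
\Psi=\frac\Phi p+\frac h2P+\frac{ht_*}{2p}Y,\qquad Z=Q+\frac{M^-}{t_*},\qquad V=\Psi+\gamma Z+\frac\alpha pM .
\]

\noindent\textbf{Step 1: Drift of the Lyapunov function.}
Write $\delta_c=u_c-u_c^-$. By Lemmas~\ref{le:1} and~\ref{le:2},
\[
\dr\Psi=-pB+\frac{hq}2D+\frac{ht_*}2U-\sum_c\Big(\Delta_c+h\ip{y_c}{\delta_c}+\frac{ht_*}2\|y_c\|^2\Big).
\]
By \eqref{eq:gap}, $\Delta_c\ge\frac1{2\ell}\|\delta_c\|^2\ge\frac h{2t_*}\|\delta_c\|^2$. So each term of the last sum is at least $\frac h{2t_*}\|\delta_c+t_*y_c\|^2\ge0$. Using $D\le2\ell B$ and $U\le\ell R$, we get
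\[
\dr\Psi\le-(p-qt)B+\frac{t_*^2}2R .
\]
The two lemmas also give $\dr Z=-R+\frac p{t_*}B\le-R+B$. Since $p-\frac12pt_*=qt_*$,
\[
\dr\Big(\Psi+\frac{t_*^2}2Z\Big)\le-\Big(p-qt-\frac{pt_*}2\Big)B=-q(t_*-t)B\le-3\alpha B .
\]
Now add the drifts of $\alpha Z$ and $\frac\alpha pM$. With $\Omega=B^-+F^-+\frac hpS$, we obtain
\begin{equation}\label{eq:B1}
\dr V\le-\alpha\Big(B+R+\frac hp\,\E S'\Big)\le-\alpha\,\E\Omega' .
\end{equation}

\noindent\textbf{Step 2: Domination of the error.}
Expanding the definition of $V$ gives
\begin{equation}\label{eq:V}
V=(1-b)B^-+bF^-+\frac h2\Big(P+\frac{t_*}pY\Big)+\Big(\frac12-\alpha\Big)\frac hpS+\frac\gamma{2h}\|x^-\|^2-\frac\gamma p\ip{s}{x^-}.
\end{equation}
Young's inequality gives
\begin{equation}\label{eq:young}
\frac\gamma p|\ip{s}{x^-}|\le\frac\gamma{3h}\|x^-\|^2+\frac{3\gamma h}{4p^2}S\le\frac\gamma{3h}\|x^-\|^2+\frac{3h}{8p}S .
\end{equation}
Also $bF^-\ge\frac t2F^-\ge\frac h4U^-$ and $t_*\ge p$. Hence the second and third terms of \eqref{eq:V} add up to at least $h\sum_c\|y_c-\frac12u_c^-\|^2\ge0$. It follows that
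\begin{equation}\label{eq:low2}
V\ge\frac49B^-+\frac{p^2}{12h}\|x^-\|^2+\frac h{12p}S .
\end{equation}

\noindent\textbf{Step 3: Linear convergence of the Lyapunov function.}
We have $Y\le2D^-+2U^-$ and $t_*/p\le\frac43$. So the third term of \eqref{eq:V} is at most
\[
\frac h2\cdot\frac{11}3(D^-+U^-)\le\frac{11t}3(B^-+F^-)\le3(B^-+F^-).
\]
With \eqref{eq:young} and $\|x^-\|^2\le2F^-/\mu$, this gives $V\le\Lambda\Omega$, where $\Lambda=4+\frac{2p^2}{h\mu}$. By \eqref{eq:B1}, $(1+\alpha/\Lambda)\E V'\le V$. Moreover
\[
\frac\Lambda\alpha\le\frac1\zeta\Big(48C^2-24C+\frac{24}{h\mu}\Big)\le T_2-1,
\]
so $\E V'\le(1-1/T_2)V$. At time $0$ we have $\Omega\le2\Gamma$ and thus $V\le2\Lambda\Gamma$. Applying \eqref{eq:low2} at time $k+1$ proves the theorem.\qed

\subsection*{C\quad Proof of Theorem~\ref{th:3}}
We use the notation of B.1. No minorants are needed, and the Lyapunov function is close in form to those of \cite{roux,schmidt}. Put
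\[
V=Q+\frac6{5p}H+\frac{7h}{5p^2}Y+\frac14R^-,\qquad\Omega=\frac14R^-+\frac h{5p}(S+Y).
\]

\noindent\textbf{Step 1: Drift of the Lyapunov function.}
Let $\hat u_c^*$ be the value of $\hat u_c$ for the same batch at $x=0$. Applying (F2) to each batch loss gives $\sum_c\E\|\hat u_c-\hat u_c^*\|^2\le\ell R$. The variance formula for sampling without replacement gives $\sum_c\E\|\hat u_c^*\|^2=p\sigma_w^2$. By Young's inequality,
\[\hat U\le\tfrac65\ell R+6p\sigma_w^2.\]
Now use Lemma~\ref{le:2} with $t_*\ge p$ and $D\le2U+2Y$, and then $U\le\ell R$ and $h\ell/p\le\frac14$:
\[
\dr V\le-\Omega-\frac34R+\frac hp\Big(\frac35U+2\hat U\Big)\le-\Omega+12h\sigma_w^2 .
\]

\noindent\textbf{Step 2: Linear convergence of the Lyapunov function.}
We have $|\ip s{x^-}|\le\frac{5\mu}8\|x^-\|^2+\frac2{5\mu}S$, as well as $\mu\|x^-\|^2\le R^-$ and $F^-\le R^-$. Since $C\ge2$,
\[
V\le\Big(\frac2{h\mu}+\frac{73}{10}C+1\Big)\frac{R^-}4+\Big(\frac2{h\mu}+3C\Big)\frac{hS}{5p}+7C\,\frac{hY}{5p}\le T_3\Omega .
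\]
Hence $\E V'\le(1-1/T_3)V+12h\sigma_w^2$. At time $0$ we have $S=0$ and $Y=p\sigma_b^2$, so $\Omega\le\frac L4\|x^0\|^2+\frac h5\sigma_b^2\le\frac\mu{24}\Gamma'$. Iterating,
\[
\E V_{k+1}\le\frac{\mu T_3}{24}\Big[\Gamma'\Big(1-\frac1{T_3}\Big)^{k+1}+\frac{288h\sigma_w^2}\mu\Big].
\]

\noindent\textbf{Step 3: Domination of the error.}
From $\frac1p|\ip s{x^-}|\le\frac5{12h}\|x^-\|^2+\frac{3h}{5p^2}S$ and $F^-\ge\frac\mu2\|x^-\|^2$,
\[
V\ge\Big(\frac1{12h}+\frac{3C\mu}5\Big)\|x^-\|^2\ge\frac{\mu T_3}{24}\|x^-\|^2 .
\]
At time $k+1$, $x^-=W^k-W^*$. The theorem follows.\qed

\subsection*{D\quad Proof of Theorem~\ref{th:4}}
Along the subsampled run, keep the exact minorants $m_c$ of A.1 and let $y_c$ denote their slopes. The stored vectors are then $y_c+e_c$. Here $e_c$ is the sampling error at the last visit to class $c$, and $e_c=0$ before the first visit. A subsampled step acts on the state as a full-batch step followed by a shift of $x$ by $-h\sum_ce_c'$.

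Let $V$ be the Lyapunov function of A.3 or B.3, as appropriate. Below, $K_0,K_1,K_2$ depend only on the parameters listed in the theorem.

\medskip
\noindent\textbf{Step 1: Effect of a shift.}
We have $\|y_c\|\le\ell_c\|x^-\|+(2\ell_cB_c^-)^{1/2}$ by \eqref{eq:gap}. So \eqref{eq:low1} or \eqref{eq:low2} bounds $\|x^-\|$, $\|x\|$ and all $\|y_c\|$ by a constant times $\sqrt V$.

The terms of $V$ that depend on $x$ are constant multiples of
\[F_c(x^-),\qquad m_c(x^-),\qquad\|x^-\|^2,\qquad\ip s{x^-},\qquad\ip{y_c}{\nabla F_c(x^-)}.\]
A shift of $x$ by $w$ therefore increases $V$ by at most $K_0(\sqrt V\|w\|+\|w\|^2)$.

Let $v_k=\E V_k$ and $\nu_k=\E\sum_c\|e_c^k\|^2$. Put $\lambda=1-1/T'$, and let $\lambda_0$ be the midpoint of $1-1/T$ and $\lambda$. The full-batch contraction and Young's inequality give
\[
v_{k+1}\le\lambda_0v_k+K_1\nu_{k+1}.
\]

\noindent\textbf{Step 2: Size of the errors.}
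A fresh error $\hat u_c-u_c$ vanishes if $n_c=N_c$. Otherwise $n_c\ge n_0$. The vector $\hat u_c-\hat u_c^*$ is a mean of $n_c$ vectors drawn without replacement, each of norm at most $L\|x\|/C$. Its expectation is $u_c$ and its variance is at most $L^2\|x\|^2/(C^2n_0)$. Hence
\[
\E\|\hat u_c-u_c\|^2\le\frac{2L^2\|x\|^2}{C^2n_0}+2\E\|\hat u_c^*\|^2 .
\]
With $p_{\min}=\min_cp_c$, it follows that
\[
\nu_{k+1}\le(1-p_{\min})\nu_k+K_2\big(v_k/n_0+\sigma_w^2\big).
\]

\noindent\textbf{Step 3: Combining the two recursions.}
In both theorems $T\ge1/p_{\min}$, so $1-p_{\min}<\lambda$. Choose $K_3>0$ with $(K_1+K_3)(1-p_{\min})\le\lambda K_3$. Then choose $n_0$ with $\lambda_0+(K_1+K_3)K_2/n_0\le\lambda$. We obtain
\[
v_{k+1}+K_3\nu_{k+1}\le\lambda(v_k+K_3\nu_k)+(K_1+K_3)K_2\sigma_w^2 .
\]
Finally, $\nu_0=0$, $v_0$ is at most a constant times $\Gamma$, and $\|x\|^2$ is at most a constant times $V$. Iterating proves the theorem.\qed

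\subsection*{E\quad Proof of Proposition~\ref{pr}}
We use $p,q,t,t_*$ from B.1.

\medskip
\noindent\textbf{Part (a).}
Let $r_k=\E(W^k)^2$. Suppose that, before iteration $k$, class $1$ was last drawn at iteration $k-m$. Then $W^k=(1-tm)W^{k-m}$. This event has probability $pq^{m-1}$ and is independent of $W^{k-m}$. Hence
\[
r_k=q^k+\sum_{m=1}^kpq^{m-1}(1-tm)^2r_{k-m}.
\]
Let $\tau$ be geometric with $\Pr(\tau=m)=pq^{m-1}$. For $z>0$ put $\varphi(z)=\E[z^\tau(1-t\tau)^2]$ and $g(z)=\sum_kr_kz^k$, with values in $[0,\infty]$. The recursion gives $g\ge1+\varphi g$. So $\varphi(z)\ge1$ forces $g(z)=\infty$, and thus $\varrho\ge1/z$.

The function $\varphi$ is convex and is finite for $z<1/q$. The moments of $\tau$ are $\E\tau=\frac1p$, $\E\tau^2=\frac{2-p}{p^2}$ and $\E\tau^3=\frac{6q+p^2}{p^3}$. They give
\[
\varphi(1)=1-\frac{2t}p\Big(1-\frac t{t_*}\Big),\qquad
\varphi'(1)\ge\E\tau-\frac{(\E\tau^2)^2}{\E\tau^3}=\frac{2q}{p(6q+p^2)}\ge\frac1{4p},
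\]
where the first inequality comes from minimizing over $t$.
\begin{itemize}
\item If $t>t_*$, then $\varphi(z)\ge1$ for some $z<1$, so $\varrho>1$.
\item If $t=t_*$, then $g(z)\ge\frac1{1-\varphi(z)}\ge\frac1{\varphi'(1)(1-z)}$ for all $z<1$. This rules out $r_k\to0$.
\item If $t<t_*$, then $1-\varphi(1)\le\frac2p(t_*-t)$. Convexity gives $\varphi(z)\ge1$ at $z=1+8(t_*-t)$. So $\varrho\ge1-8(t_*-t)=1-8L(h_*-h)/C$.
\end{itemize}

\noindent\textbf{Part (b).}
The means $w_k=\E W^k$ satisfy
\[w_{k+1}-w_k=q(w_k-w_{k-1})-ph\mu w_k,\qquad w_{-1}=w_0=1.\]
The characteristic roots are $1-\rho$, where $\rho^2-p(1+h\mu)\rho+ph\mu=0$. Since $4h\mu\le p$, this equation has roots $0<\rho_1<\rho_2<1$, with $\rho_2\ge p/2$. Hence
\[
\frac1{\rho_1}=1+\frac1{h\mu}-\frac1{\rho_2}\ge\frac1{h\mu}-2C .
\]
The coefficient of $(1-\rho_1)^k$ in $w_k$ is nonzero, because $w_0\ne(1-\rho_2)w_{-1}$. As $\E(W^k)^2\ge w_k^2$, we get $\varrho\ge(1-\rho_1)^2\ge1-2\rho_1$, which proves the claim.

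\medskip
\noindent\textbf{Part (c).}
Here $R=\mu x^2$, $\Delta=\frac12\mu h^2S\le\frac18hS$ and $\hat U-U=p\sigma_w^2$. Since $\frac1{t_*}\ge\frac3{4p}$ and $D\ge0$, Lemma~\ref{le:2} gives
\[
\dr\Big(Q+\frac2{3p}H\Big)\ge-\mu x^2+\frac h3\sigma_w^2 .
\]
By Theorem~\ref{th:3}, the sequence $\E(x^k)^2$ is bounded. Since $s=(x^--x)/h$, the expectations of $Q$ and $H$ are bounded as well. Averaging the inequality over the first $k$ steps gives
\[
\liminf_{k\to\infty}\frac1k\sum_{i<k}\E(W^i)^2\ge\frac{h\sigma_w^2}{3\mu},
\]
which implies the claim.\qed

\begin{thebibliography}{99}

\bibitem{chen} A.~Chen, B.~Chen, X.~Chai, R.~Bian, H.~Li, A novel stochastic stratified average gradient method: Convergence rate and its complexity, arXiv:1710.07783 (2017).

\bibitem{roux} N.~Le Roux, M.~Schmidt, F.~Bach, A stochastic gradient method with an exponential convergence rate for finite training sets, in: Advances in Neural Information Processing Systems, 2012, pp. 2663--2671.

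\bibitem{schmidt} M.~Schmidt, N.~Le Roux, F.~Bach, Minimizing finite sums with the stochastic average gradient, Mathematical Programming 162 (2017) 83--112.

\bibitem{morin} M.~Morin, P.~Giselsson, SVAG: Stochastic variance adjusted gradient descent and biased stochastic gradients, arXiv:1903.09009.

\bibitem{crf} M.~Schmidt, R.~Babanezhad, M.~O. Ahmed, A.~Defazio, A.~Clifton, A.~Sarkar, Non-uniform stochastic average gradient method for training conditional random fields, in: AISTATS, 2015, pp. 819--828.

\bibitem{zhu} F.~Zhu, R.~W. Heath Jr., A.~Mitra, A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms, arXiv:2602.05304 (2026).

\bibitem{hu} B.~Hu, P.~Seiler, A.~Rantzer, A unified analysis of stochastic optimization methods using jump system theory and quadratic constraints, arXiv:1706.08141 (2017).

\bibitem{needell} D.~Needell, N.~Srebro, R.~Ward, Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm, in: Advances in Neural Information Processing Systems, 2014.

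\bibitem{saga} A.~Defazio, F.~Bach, S.~Lacoste-Julien, SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives, in: Advances in Neural Information Processing Systems, 2014, pp. 1646--1654.

\bibitem{gower} R.~M. Gower, P.~Richt\'arik, F.~Bach, Stochastic quasi-gradient methods: Variance reduction via Jacobian sketching, arXiv:1805.02632 (2018).

\bibitem{qian} X.~Qian, Z.~Qu, P.~Richt\'arik, SAGA with arbitrary sampling, arXiv:1901.08669 (2019).

\bibitem{mairal} J.~Mairal, Incremental majorization-minimization optimization with application to large-scale machine learning, SIAM Journal on Optimization 25 (2015) 829--855.

\bibitem{lan} G.~Lan, Y.~Zhou, An optimal randomized incremental gradient method, Mathematical Programming 171 (2018) 167--215.

\bibitem{zhao} P.~Zhao, T.~Zhang, Accelerating minibatch stochastic gradient descent using stratified sampling, arXiv:1405.3080 (2014).

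\bibitem{bietti} A.~Bietti, J.~Mairal, Stochastic optimization with variance reduction for infinite datasets with finite sum structure, in: Advances in Neural Information Processing Systems, 2017.

\bibitem{kulunchakov} A.~Kulunchakov, J.~Mairal, Estimate sequences for stochastic composite optimization: Variance reduction, acceleration, and robustness to noise, Journal of Machine Learning Research 21 (2020).

\bibitem{yuan} K.~Yuan, B.~Ying, A.~H. Sayed, COVER: A cluster-based variance reduced method for online learning, in: ICASSP, 2019.

\bibitem{tondji} L.~Tondji, S.~Kashubin, M.~Cisse, Variance reduction in deep learning: More momentum is all you need, arXiv:2111.11828 (2021).

\bibitem{nesterov} Y.~Nesterov, Introductory Lectures on Convex Optimization: A Basic Course, Kluwer, 2004.

\end{thebibliography}

\end{document}
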